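\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\def\tto{\rightrightarrows}
\def\ra{\rangle}
\def\la{\langle}
\def\h{\hfill\square}
\def\R{\mathbb R}
\def\N{\mathbb N}
\def\ox{\bar{x}}
\def\oy{\bar{y}}
\def\emp{\emptyset}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\iri}{iri}
\DeclareMathOperator{\qri}{qri}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
{\bf Necessary and Sufficient Conditions in Rockafellar's Formula\\ for Quasi-Relative Interiors of Convex Graphs}
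\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small{\bf Abstract.} Cuong, Mordukhovich, and Nam represented the quasi-relative interior of the graph of a convex set-valued mapping through its domain and values when both the graph and the domain are quasi-regular. We determine exactly which domains guarantee this representation with no regularity assumption on the graph. It holds over a quasi-relative interior point $\ox$ of a domain $D$ in a locally convex space, for all closed convex mappings into Fr\'echet spaces, if and only if $D-\ox$ generates as a cone a subspace that is barrelled in its Mackey topology. In Fr\'echet spaces this means that $\ox$ lies in the relative interior of $D$. We also solve the same problem for nonclosed mappings, give a formula valid for every convex mapping, and characterize the quasi-regular closed convex subsets of Fr\'echet spaces.}

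\section{Introduction}

A theorem of Rockafellar \cite[Theorem~6.8]{r} computes the relative interior of a convex set in $\R^m\times\R^n$ from the relative interiors of its projection and its sections. Much of finite-dimensional convex calculus rests on it. In infinite dimensions the relative interior is often empty, and a standard substitute is the {\em quasi-relative interior} of Borwein and Lewis \cite{bl}. This raises the question of when a convex set-valued mapping $F\colon X\tto Y$ between locally convex topological vector (LCTV) spaces satisfies
\begin{equation}\label{R}
\qri(\gph F)=\big\{(x,y)\in X\times Y\;\big|\;x\in\qri(\dom F),\;y\in\qri F(x)\big\}.
\end{equation}

Cuong, Mordukhovich, and Nam \cite{cmn} call a convex set {\em quasi-regular} if its quasi-relative and intrinsic relative interiors agree. Their main result \cite[Theorem~4.3]{cmn} gives ``$\subset$'' in \eqref{R} when $\gph F$ is quasi-regular, and ``$\supset$'' when $\dom F$ is quasi-regular. For epigraphs, ``$\supset$'' needs no assumption by a result of Z\u{a}linescu \cite[Corollary~9(iii)]{zo}, which was carried over to set-valued mappings in \cite{cmns}. Long, Mordukhovich, and Nam \cite{lmn} proved the analogue of \eqref{R} for intrinsic relative interiors and studied \eqref{R} for quasi-nearly convex graphs. The conditions for \eqref{R} in this line of work are sufficient ones, and quasi-regularity of the graph is a severe requirement. It already fails for the constant mapping with value $\ell^2_+$. In fact, we show that a closed convex subset of a Fr\'echet space is quasi-regular only when its quasi-relative interior equals its ordinary relative interior.

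The purpose of this paper is to remove the regularity assumption on the graph and to find the {\em exact} condition on the domain. The main result is Theorem~\ref{main}. Let $D$ be the domain of a closed convex mapping from an LCTV space $X$ into a Fr\'echet space, and let $\ox\in\qri D$. Then \eqref{R} holds over $\ox$ for all such mappings with domain $D$ {\em if and only if} $\cone(D-\ox)$ is a subspace that is barrelled in its Mackey topology. If $X$ is a Fr\'echet space, the condition is simply $\ox\in\ri D$. Each of the two inclusions is characterized separately. We also settle the corresponding problem for arbitrary convex mappings, and we prove a formula for $\qri(\gph F)$ that requires no assumptions. The latter yields \eqref{R} for all calm convex mappings, whatever their domains.

Sufficiency in the main theorem comes from the Robinson--Ursescu theorem, used as in convex duality theory \cite[Section~2.7]{z}. Necessity borrows the test operator from Mahowald's characterization of barrelled spaces \cite{mah}. Its main difficulty is that the natural counterexamples are only projections of closed convex graphs. We overcome this by a construction that restores closedness without changing the relevant normal cones.

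Section~2 collects the tools. Section~3 describes the quasi-regular closed convex sets. Section~4 contains the general formula and the sufficient conditions, and Section~5 proves the characterizations. Section~6 gives further results for closed mappings.

\section{Preliminaries}

All spaces are real and Hausdorff, and a Fr\'echet space is a complete metrizable LCTV space. Let $\Omega$ be a convex subset of an LCTV space $X$, and put $\cone\Omega:=\{tw\;|\;t\ge0,\;w\in\Omega\}$. The {\em relative interior} $\ri\Omega$ is the interior of $\Omega$ in its {\em closed} affine hull. If it is nonempty, then $\aff\Omega$ is closed. The {\em intrinsic relative interior} and the {\em quasi-relative interior} are
\begin{align*}
\iri\Omega&:=\big\{x\in\Omega\;\big|\;\cone(\Omega-x)\text{ is a subspace}\big\},\\
\qri\Omega&:=\big\{x\in\Omega\;\big|\;\overline{\cone}(\Omega-x)\text{ is a subspace}\big\}.
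\end{align*}
Thus $x\in\Omega$ belongs to $\iri\Omega$ exactly when $x-\Omega\subset\cone(\Omega-x)$, and to $\qri\Omega$ exactly when $x-\Omega\subset\overline{\cone}(\Omega-x)$. In particular, $\qri\Omega$ depends only on the topology induced on $\spn(\Omega-\Omega)$.

The {\em normal cone} at $x\in\Omega$ is $N(x;\Omega):=\{x^*\in X^*\;|\;\la x^*,w-x\ra\le0\text{ for all }w\in\Omega\}$. Directly from the definition,
\begin{equation}\label{sum}
N(x_1+x_2;\Omega_1+\Omega_2)=N(x_1;\Omega_1)\cap N(x_2;\Omega_2)\quad\text{for }x_i\in\Omega_i.
\end{equation}
The following facts can be found in \cite[Proposition~2.8 and Lemma~2.9]{bl} and \cite[Theorem~2.9]{cmns}.

\begin{Lemma}{\bf(basic properties of quasi-relative interiors).}\label{basic} Let $\Omega\subset X$ be convex.\\[1ex]
{\rm(a)} A point $x\in\Omega$ lies in $\qri\Omega$ if and only if $N(x;\Omega)$ is a subspace, i.e., if and only if every element of $N(x;\Omega)$ is constant on $\Omega$.\\
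{\rm(b)} If $\qri\Omega\ne\emp$, then $\qri\Omega$ is dense in $\Omega$.\\
{\rm(c)} We have $\ri\Omega\subset\iri\Omega\subset\qri\Omega$, with equalities if $\ri\Omega\ne\emp$.
\end{Lemma}

A mapping $F\colon X\tto Y$ is {\em convex} or {\em closed} if $\gph F:=\{(x,y)\;|\;y\in F(x)\}$ is so. We write $\dom F:=\{x\;|\;F(x)\ne\emp\}$ and $F^{-1}(V):=\{x\;|\;F(x)\cap V\ne\emp\}$. Recall that a {\em barrel} is a closed, convex, symmetric, and absorbing set, and that a space is {\em barrelled} if every barrel is a neighborhood of the origin. The next result is due to Ursescu \cite{u} and, in Banach spaces, to Robinson \cite{rob}; see \cite[Theorem~1.3.7]{z}.

\begin{Theorem}{\bf(Robinson--Ursescu theorem).}\label{RU} Let $E$ be a barrelled LCTV space, $Y$ a Fr\'echet space, and $F\colon E\tto Y$ a closed convex mapping with $0\in F(0)$ and $\cone(\dom F)=E$. Then $F^{-1}(V)$ is a neighborhood of $0\in E$ for every neighborhood $V$ of $0\in Y$.
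\end{Theorem}

Let $E$ be a subspace of $X$, and let $E^*$ be its dual for the induced topology. The {\em Mackey topology} $\tau(E,E^*)$ is the topology of uniform convergence on weak$^*$ compact, convex, symmetric subsets of $E^*$. It is the finest locally convex topology on $E$ with dual $E^*$, and it equals the induced topology if the latter is metrizable or barrelled; see \cite[Chapter~IV, Section~3]{s}.

\begin{Definition}{\bf(Mackey-barrelled subspaces).} A subspace $E$ of $X$ is {\sc Mackey-barrelled} if $(E,\tau(E,E^*))$ is barrelled.
\end{Definition}

Closed subspaces of Fr\'echet spaces have this property. Its failure is detected by the operator from Mahowald's theorem \cite{mah}.

\begin{Lemma}{\bf(discontinuous functionals from closed operators).}\label{mah} If $E$ is not Mackey-barrelled, then there are a Banach space $Z$, a linear operator $T\colon E\to Z$ whose graph is closed in $E\times Z$, and $z^*\in Z^*$ such that $z^*\circ T$ is discontinuous.
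\end{Lemma}
{\bf Proof.} Take a barrel $B$ for $\tau(E,E^*)$ that is not a neighborhood of the origin in this topology. Its polar $I\subset E^*$ is convex, symmetric, weak$^*$ closed, and pointwise bounded. By the bipolar theorem $B$ is the polar of $I$, so $I$ is not weak$^*$ compact. Hence some ultrafilter $\mathcal U$ on $I$ has no weak$^*$ limit in $I$, and thus none in $E^*$. Let $Z:=\ell^\infty(I)$ and $Tx:=(\la x^*,x\ra)_{x^*\in I}$, and let $z^*$ be the limit along $\mathcal U$. The graph of $T$ is closed because each coordinate of $T$ is continuous. The functional $z^*\circ T$ is the pointwise limit of $\mathcal U$, so it does not belong to $E^*$. $\h$

\section{Quasi-Regularity of Closed Convex Sets}

We first find out what the assumptions of \cite[Theorem~4.3]{cmn} mean for closed sets. Part (a) of the next lemma goes back, in Banach spaces, to Phelps' work on support points \cite{ph}.

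\begin{Lemma}{\bf(generic points of closed convex sets).}\label{generic} Let $\Omega$ be a closed convex subset of a Fr\'echet space $X$ with $0\in\qri\Omega$, and let $p(x):=\inf\{t>0\;|\;x\in t\Omega\}$.\\[1ex]
{\rm(a)} The set $\qri\Omega$ is a dense $G_\delta$ subset of $\Omega$.\\
{\rm(b)} If $\ri\Omega=\emp$, then $S:=\{x\in\qri\Omega\;|\;p(x)=1\}$ is a dense $G_\delta$ subset of $\Omega$ disjoint from $\iri\Omega$.
\end{Lemma}
{\bf Proof.} (a) A point $x\in\Omega$ lies in $\qri\Omega$ if and only if $x\in\overline{\cone}(\Omega-x)$. Necessity is clear since $0\in\Omega$. Conversely, under this condition every $x^*\in N(x;\Omega)$ satisfies $\la x^*,w\ra\le\la x^*,x\ra\le0$ for all $w\in\Omega$. Hence $x^*\in N(0;\Omega)$, and so $x^*$ is constant on $\Omega$. For a countable base $\{U_n\}$ of open neighborhoods of the origin we therefore have
\[
\qri\Omega=\bigcap_{n\in\N}\;\bigcup_{t\ge0,\,w\in\Omega}\big\{x\in\Omega\;\big|\;x-t(w-x)\in U_n\big\}.
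\]
This is a $G_\delta$ set, and it is dense by Lemma~\ref{basic}(b).

(b) The gauge $p$ is convex and is finite on $\cone\Omega$. It is lower semicontinuous because $\{p\le r\}=r\Omega$ for all $r>0$. We claim that the closed set $r\Omega$ is nowhere dense in $\Omega$ whenever $0<r<1$.

Otherwise there is an open convex set $U\subset X$ with $\emp\ne U\cap\Omega\subset r\Omega$. Then $p$ takes no value from $(r,1]$ on $U$. Fix $x\in U\cap\Omega$ and take any $u\in U\cap\cone\Omega$. On the segment $[x,u]\subset U$ the function $p$ is finite, convex, and lower semicontinuous, hence continuous. Since $p(x)\le r$, it follows that $p(u)\le r$. Thus $U\cap\cone\Omega\subset\Omega$, and so $U\cap\overline{\cone}\,\Omega\subset\Omega$. But $\overline{\cone}\,\Omega$ is the closed affine hull of $\Omega$, which gives the contradiction $x\in\ri\Omega$.

By the claim, part (a), and Baire's theorem, $S=\qri\Omega\setminus\bigcup_{n\ge2}(1-1/n)\Omega$ is a dense $G_\delta$ subset of $\Omega$. Finally, if $x\in\iri\Omega$, then $x=t(w-x)$ for some $t\ge0$ and $w\in\Omega$, whence $p(x)\le t/(1+t)<1$. $\h$

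\begin{Theorem}{\bf(characterization of quasi-regularity).}\label{qreg} A closed convex subset $\Omega$ of a Fr\'echet space is quasi-regular if and only if $\ri\Omega\ne\emp$ or $\qri\Omega=\emp$.
\end{Theorem}
{\bf Proof.} Sufficiency follows from Lemma~\ref{basic}(c). If $\ri\Omega=\emp\ne\qri\Omega$, translate $\Omega$ so that $0\in\qri\Omega$ and apply Lemma~\ref{generic}(b). $\h$

\section{Quasi-Relative Interiors of General Convex Graphs}

Let $F\colon X\tto Y$ be a convex mapping between LCTV spaces. For $(x,y)\in\gph F$ consider the convex cone
\[
\Lambda_F(x,y):=\big\{y^*\in Y^*\;\big|\;(x^*,y^*)\in N\big((x,y);\gph F\big)\text{ for some }x^*\in X^*\big\}.
\]
Up to sign, this is the domain of the coderivative of $F$ at $(x,y)$. It is contained in $N(y;F(x))$ and consists of those normals to the value that extend to normals to the graph.

\begin{Theorem}{\bf(representation without regularity assumptions).}\label{exact} Every convex mapping $F\colon X\tto Y$ between LCTV spaces satisfies
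\[
\qri(\gph F)=\big\{(x,y)\in\gph F\;\big|\;x\in\qri(\dom F),\;\Lambda_F(x,y)\text{ is a subspace}\big\}.
\]
\end{Theorem}
{\bf Proof.} Fix $(x,y)\in\gph F$ and put $M:=N((x,y);\gph F)$. Note that $(x^*,0)\in M$ if and only if $x^*\in N(x;\dom F)$. If $M$ is a subspace, then so are its section $N(x;\dom F)$ and its projection $\Lambda_F(x,y)$.

Conversely, let these two cones be subspaces, and let $(x^*,y^*)\in M$. There is $u^*$ with $(u^*,-y^*)\in M$. Then $(x^*+u^*,0)\in M$, and hence $-(x^*+u^*,0)\in M$. Therefore
\[
-(x^*,y^*)=(u^*,-y^*)-(x^*+u^*,0)\in M,
\]
so $M$ is a subspace. It remains to apply Lemma~\ref{basic}(a). $\h$\vspace*{0.05in}

In particular, $(x,y)\in\qri(\gph F)$ whenever $x\in\qri(\dom F)$, $y\in F(x)$, and $N(y;F(x))=\{0\}$. For a proper convex function $f$ we see that $(x,f(x))\in\qri(\epi f)$ exactly when $x\in\qri(\dom f)$ and $\partial f(x)=\emp$. Compare \cite{zo,cmns} for these special cases.

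From now on we write
\[
Q_F(x):=\big\{y\in Y\;\big|\;(x,y)\in\qri(\gph F)\big\}.
\]
This set is empty for $x\notin\qri(\dom F)$. Thus \eqref{R} says that $Q_F(x)=\qri F(x)$ for all $x\in\qri(\dom F)$. The next result tells us when this relation holds at a given point and persists under adding a fixed set to all the values.

\begin{Theorem}{\bf(extension of normals).}\label{lift} Let $F\colon X\tto Y$ be convex, $\ox\in\qri(\dom F)$, and $\oy\in F(\ox)$. The following are equivalent:\\[1ex]
{\rm(a)} $\Lambda_F(\ox,\oy)=N(\oy;F(\ox))$.\\
{\rm(b)} For every convex set $C\subset Y$ containing the origin, the mapping $F_C(x):=F(x)+C$ satisfies $\oy\in Q_{F_C}(\ox)\Longleftrightarrow\oy\in\qri F_C(\ox)$.\\[1ex]
In particular, $Q_F(\ox)=\qri F(\ox)$ if {\rm(a)} holds for all $\oy\in F(\ox)$.
\end{Theorem}
{\bf Proof.} By \eqref{sum},
\[
\Lambda_{F_C}(\ox,\oy)=\Lambda_F(\ox,\oy)\cap N(0;C),\qquad N\big(\oy;F_C(\ox)\big)=N\big(\oy;F(\ox)\big)\cap N(0;C).
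\]
Under (a) these cones coincide, and (b) follows from Theorem~\ref{exact}. If (a) fails, take $y^*\in N(\oy;F(\ox))\setminus\Lambda_F(\ox,\oy)$ and $C:=\{y\;|\;\la y^*,y\ra\le0\}$. Then the first cone is $\{0\}$ and the second is the ray $\R_+y^*$, so (b) fails. $\h$\vspace*{0.05in}

In normed spaces, $F$ is {\em calm} at $(\ox,\oy)\in\gph F$ if there is $\kappa\ge0$ such that $\dist(y;F(\ox))\le\kappa\|x-\ox\|$ for all $(x,y)\in\gph F$ near $(\ox,\oy)$.

\begin{Corollary}{\bf(calm mappings).}\label{calm} Formula \eqref{R} holds for every convex mapping between normed spaces that is calm at each point of its graph.
\end{Corollary}
{\bf Proof.} We use the standard exact penalty argument. For $y^*\in N(\oy;F(\ox))$ we have $\la y^*,y-\oy\ra\le\|y^*\|\dist(y;F(\ox))$. Hence $(\ox,\oy)$ is a local, and thus global, minimizer over $\gph F$ of the continuous convex function $\kappa\|y^*\|\,\|x-\ox\|-\la y^*,y-\oy\ra$. The subdifferential sum rule gives $y^*\in\Lambda_F(\ox,\oy)$, and Theorem~\ref{lift} applies. $\h$\vspace*{0.05in}

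We turn to conditions on the domain. Over an intrinsic relative interior point, normals always extend algebraically.

\begin{Lemma}{\bf(algebraic extension of normals).}\label{alg} Let $F\colon X\tto Y$ be convex, $\ox\in\iri(\dom F)$, $\oy\in F(\ox)$, and $y^*\in N(\oy;F(\ox))$. Then there is a linear functional $\ell$ on $E:=\cone(\dom F-\ox)$ such that
\begin{equation}\label{ell}
\ell(x-\ox)+\la y^*,y-\oy\ra\le0\quad\text{for all }(x,y)\in\gph F.
\end{equation}
\end{Lemma}
{\bf Proof.} The convex cone $K:=\cone(\gph F-(\ox,\oy))$ projects onto the subspace $E$. Define
\[
\varphi(u):=\inf\big\{-\la y^*,v\ra\;\big|\;(u,v)\in K\big\},\quad u\in E.
\]
Given $u\in E$, fix $v'$ with $(-u,v')\in K$. If $(u,v)\in K$, then $v+v'\in\cone(F(\ox)-\oy)$, and so $-\la y^*,v\ra\ge\la y^*,v'\ra$. Thus $\varphi$ is finite. It is sublinear because $K$ is a convex cone. The Hahn--Banach theorem provides a linear functional $\ell\le\varphi$, which satisfies \eqref{ell}. $\h$\vspace*{0.05in}

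Part (a) below is the pointwise form of \cite[Theorem~4.3(b)]{cmn}. Parts (b) and (c) give equality with no regularity assumption on the graph or the values.

\begin{Theorem}{\bf(sufficient conditions on the domain).}\label{suff} Let $F\colon X\tto Y$ be a convex mapping between LCTV spaces, $\ox\in\iri(\dom F)$, and $E:=\cone(\dom F-\ox)$.\\[1ex]
{\rm(a)} We always have $Q_F(\ox)\supset\qri F(\ox)$.\\
{\rm(b)} Equality holds if every linear functional on $E$ is continuous.\\
{\rm(c)} Equality holds if $Y$ is a Fr\'echet space, $F$ is closed, and $E$ is Mackey-barrelled.
\end{Theorem}
{\bf Proof.} (a) Let $\oy\in\qri F(\ox)$, and let $(x^*,y^*)$ be normal to $\gph F$ at $(\ox,\oy)$. Then $y^*$, and hence $-y^*$, belongs to $N(\oy;F(\ox))$. Take $\ell$ from Lemma~\ref{alg} applied to $-y^*$. Adding the two inequalities gives $x^*+\ell\le0$ on the subspace $E$, so $\ell=-x^*$ on $E$. This means that $-(x^*,y^*)$ is also normal to $\gph F$ at $(\ox,\oy)$. Thus $\oy\in Q_F(\ox)$.

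For (b) and (c), take $\oy\in F(\ox)$, $y^*\in N(\oy;F(\ox))$, and $\ell$ as in \eqref{ell}. It suffices to prove that $\ell\in E^*$. Indeed, a continuous linear extension of $\ell$ to $X$ then shows that $y^*\in\Lambda_F(\ox,\oy)$, and Theorem~\ref{lift} applies. In case (b) there is nothing left to prove.

In case (c), translate so that $(\ox,\oy)=(0,0)$. The graph of $F$ lies in $E\times Y$ and remains closed when $E$ is given the finer topology $\tau(E,E^*)$. Let $V:=\{y\;|\;\la y^*,y\ra>-1\}$. By Theorem~\ref{RU}, the set $F^{-1}(V)$ is a $\tau(E,E^*)$-neighborhood of the origin, and $\ell<1$ on it by \eqref{ell}. Hence $\ell$ is $\tau(E,E^*)$-continuous, i.e., $\ell\in E^*$. $\h$

\section{Characterization of Domains}

We now prove that the conditions of Theorem~\ref{suff} are necessary. The following lemma replaces a projection of a closed convex mapping by a closed one. It is modeled on the familiar example of a continuous affine function on the Hilbert cube that has no continuous affine extension to $\ell^2$.

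Let $Z$ be a Fr\'echet space whose topology is given by seminorms $q_1\le q_2\le\ldots$ Denote by $c_0(Z)$ the space of null sequences $w=(w_n)$ in $Z$ with the seminorms $\sup_nq_m(w_n)$, $m\in\N$. It is a Fr\'echet space in which the finitely supported sequences are dense. If $Z$ is a Banach space, we take every $q_m$ to be its norm, and then $c_0(Z)$ is a Banach space.

\begin{Lemma}{\bf(restoring closedness).}\label{hide} Let $X,Y$ be LCTV spaces, $Z$ a Fr\'echet space, and $H\colon X\tto Y\times Z$ a closed convex mapping. Let $F(x)$ be the projection of $H(x)$ onto $Y$. Then there is a closed convex mapping $\widehat F\colon X\tto Y\times Z\times c_0(Z)$ with $\dom\widehat F=\dom F$ such that, whenever $(y,z)\in H(x)$,
\[
(y,z,0)\in Q_{\widehat F}(x)\Longleftrightarrow y\in Q_F(x),\qquad(y,z,0)\in\qri\widehat F(x)\Longleftrightarrow y\in\qri F(x).
\]
\end{Lemma}
{\bf Proof.} The set $C:=\{w\in c_0(Z)\;|\;q_n(w_n)\le4^{-n}\text{ for all }n\}$ is closed, convex, and symmetric. Define
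\[
Aw:=\sum_{n=1}^\infty2^nw_n,\quad w\in C.
\]
Since $q_m(2^nw_n)\le2^{-n}$ for $n\ge m$, the series converges uniformly on $C$. Hence $A\colon C\to Z$ is continuous, and the set $K:=\{(Aw,w)\;|\;w\in C\}$ is convex and symmetric.

We claim that $N(0;K)=\{0\}$. By symmetry, each $(z^*,w^*)\in N(0;K)$ vanishes on $K$. For $z\in Z$, let $ze_n$ be the sequence with $z$ in the $n$th place and zeros elsewhere. A positive multiple of it belongs to $C$, and so
\[
\la z^*,z\ra+\la w^*,2^{-n}ze_n\ra=0\quad\text{for all }n\in\N.
\]
Since $2^{-n}ze_n\to0$ in $c_0(Z)$, we get $z^*=0$. Then $w^*$ vanishes on all finitely supported sequences, so $w^*=0$.

Put $\widehat F(x):=H(x)+(\{0\}\times K)$. This mapping is convex and has the same domain as $F$. Its graph
\[
\big\{(x,y,z,w)\;\big|\;w\in C,\;(x,y,z-Aw)\in\gph H\big\}
\]
is closed because $A$ is continuous on the closed set $C$. Now let $(y,z)\in H(x)$. The graph of $\widehat F$ is the sum of $\gph H\times\{0\}$ and $\{(0,0)\}\times K$, and there is a similar decomposition of $\widehat F(x)$. Hence \eqref{sum} and the claim give
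\begin{align*}
N\big((x,y,z,0);\gph\widehat F\big)&=N\big((x,y);\gph F\big)\times\{(0,0)\},\\
N\big((y,z,0);\widehat F(x)\big)&=N\big(y;F(x)\big)\times\{(0,0)\}.
\end{align*}
Both equivalences follow from Lemma~\ref{basic}(a). $\h$\vspace*{0.05in}

For a convex set $D\subset X$, let $\mathcal F(D)$ be the class of all closed convex mappings from $X$ into Fr\'echet spaces whose domain is $D$. This class is nonempty for every closed convex set $D$, but we do not assume that $D$ is closed.

\begin{Theorem}{\bf(exact conditions for closed convex mappings).}\label{main} Let $D$ be a convex subset of an LCTV space $X$ with $\mathcal F(D)\ne\emp$, and let $\ox\in\qri D$. The following are equivalent:\\[1ex]
{\rm(a)} $Q_F(\ox)=\qri F(\ox)$ for all $F\in\mathcal F(D)$.\\
{\rm(b)} $Q_F(\ox)\subset\qri F(\ox)$ for all $F\in\mathcal F(D)$.\\
{\rm(c)} $\cone(D-\ox)$ is a Mackey-barrelled subspace of $X$.\\[1ex]
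If $X$ is a Fr\'echet space, these properties are also equivalent to\\[1ex]
{\rm(d)} $\ox\in\ri D$.\\[1ex]
In any LCTV space $X$, the opposite inclusion $Q_F(\ox)\supset\qri F(\ox)$ holds for all $F\in\mathcal F(D)$ if and only if $\ox\in\iri D$.

If some member of $\mathcal F(D)$ maps into a Banach space, all these statements remain true with $\mathcal F(D)$ restricted to mappings into Banach spaces.
\end{Theorem}
{\bf Proof.} Fix $G\colon X\tto Z_0$ in $\mathcal F(D)$. After translations we have $\ox=0$ and $0\in G(0)$. Put $E:=\cone D$. Theorem~\ref{suff} gives (c)$\Longrightarrow$(a) and the sufficiency of $0\in\iri D$ for the opposite inclusion, while (a)$\Longrightarrow$(b) is trivial. The remaining implications are proved in three steps.\\[1ex]
{\bf Step~1:} {\em If $0\notin\iri D$, then each inclusion fails for some member of $\mathcal F(D)$.} Choose $a\in D$ with $-a\notin E$, and choose $b\in G(a)$. Define
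\[
H_0(x):=\big\{(t,z)\in[0,1/2]\times Z_0\;\big|\;(x,z)\in t(a,b)+(1-t)\gph G\big\}.
\]
This mapping is convex since $\gph G$ is convex. It is closed since $((x,z)-t(a,b))/(1-t)$ depends continuously on $(x,t,z)$ for $t\le1/2$. Its projection onto $\R$ is
\[
F_0(x):=\big\{t\in[0,1/2]\;\big|\;x\in ta+(1-t)D\big\}.
\]
We have $\dom F_0=D$, $D\times\{0\}\subset\gph F_0$, and $(a,1/2)\in\gph F_0$. Moreover, $F_0(0)=\{0\}$ because $-a\notin E$. The functional $(x,t)\mapsto-t$ is normal to $\gph F_0$ at the origin and is not constant on this graph. Thus
\begin{equation}\label{f0}
0\in\qri F_0(0)\setminus Q_{F_0}(0).
\end{equation}

Next let $F_1(x):=F_0(x)-\R_+$. This is the projection onto the first coordinate of the closed convex mapping
\[
H_1(x):=\big\{(s,t,z)\in\R\times\R\times Z_0\;\big|\;(t,z)\in H_0(x),\;s\le t\big\}.
\]
Let $(x^*,\alpha)$ be normal to $\gph F_1$ at the origin. Since $D\times\{0\}\subset\gph F_1$ and $0\in\qri D$, the functional $x^*$ vanishes on $D$. Testing with the points $(a,1/2)$ and $(0,-1)$ of the graph gives $\alpha=0$. So $\Lambda_{F_1}(0,0)=\{0\}$, whereas $F_1(0)=(-\infty,0]$. By Theorem~\ref{exact},
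\begin{equation}\label{f1}
0\in Q_{F_1}(0)\setminus\qri F_1(0).
\end{equation}
Lemma~\ref{hide} turns \eqref{f0} and \eqref{f1} into the required counterexamples $\widehat F_0,\widehat F_1\in\mathcal F(D)$.\\[1ex]
{\bf Step~2:} {\em If $E$ is a subspace that is not Mackey-barrelled, then {\rm(b)} fails.} Take $T\colon E\to Z_1$ and $z^*\in Z_1^*$ from Lemma~\ref{mah}, and put $\ell:=z^*\circ T$. For $x\in D$ define
\[
H_2(x):=\big\{(s,z,u)\in\R\times Z_0\times Z_1\;\big|\;z\in G(x),\;u=Tx,\;s\le\la z^*,u\ra\big\},
\]
and let $H_2(x):=\emp$ otherwise. This mapping is convex. To see that it is closed, let a net in its graph converge to $(x,s,z,u)$. The closedness of $G$ gives $z\in G(x)$, and so $x\in D\subset E$. Then $u=Tx$ because $\gph T$ is closed in $E\times Z_1$, and clearly $s\le\la z^*,u\ra$.

The projection of $H_2$ onto $\R$ is $F_2(x):=(-\infty,\ell(x)]$, $x\in D$. If $(x^*,\alpha)$ is normal to $\gph F_2$ at the origin, then $x^*+\alpha\ell\le0$ on $D$, and hence $x^*+\alpha\ell=0$ on the subspace $E$. Since $\ell$ is discontinuous, $\alpha=0$. As in Step~1, we obtain
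\begin{equation}\label{f2}
0\in Q_{F_2}(0)\setminus\qri F_2(0).
\end{equation}
By Lemma~\ref{hide}, property (b) fails for $\widehat F_2\in\mathcal F(D)$.

Steps~1 and~2 prove (b)$\Longrightarrow$(c) and the assertion on the opposite inclusion. If $Z_0$ is a Banach space, then $\widehat F_0$, $\widehat F_1$, and $\widehat F_2$ map into Banach spaces, which justifies the last statement of the theorem.\\[1ex]
{\bf Step~3:} {\em If $X$ is a Fr\'echet space, then {\rm(c)}$\Longleftrightarrow${\rm(d)}.} Under (d), the set $E$ is a closed subspace, so (c) holds. Conversely, assume (c). Being metrizable, $E$ is barrelled in the induced topology. Let $q_1\le q_2\le\ldots$ define the topology of $Z_0$, and put $V_n:=\{q_n\le1\}$. By Theorem~\ref{RU}, there are neighborhoods $U_n$ of $0\in X$ with
\[
U_n\cap E\subset2^{-n}G^{-1}(V_n).
\]
In particular, $D$ is a neighborhood of the origin in $E$. It remains to show that $E$ is closed.

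Given $x\in\overline E$, choose $x_n\in E$ converging to $x$ so fast that $x_{n+1}-x_n\in U_n$ for all $n$. Write $x_{n+1}-x_n=2^{-n}d_n$ and pick $z_n\in G(d_n)\cap V_n$. The partial sums of $\sum_{n\ge1}2^{-n}(d_n,z_n)$ lie in the convex set $\gph G$, which contains the origin. Their first components tend to $x-x_1$. Their second components converge because $q_m(z_n)\le1$ for $n\ge m$. The closedness of $G$ yields $x-x_1\in D$, and hence $x\in E$. $\h$\vspace*{0.05in}

If $\qri D=\emp$, both sides of \eqref{R} are empty. Otherwise we have the following global form of the theorem.

\begin{Corollary}{\bf(domains guaranteeing Rockafellar's formula).}\label{global} Let $D$ be a convex subset of an LCTV space $X$ with $\mathcal F(D)\ne\emp$ and $\qri D\ne\emp$.\\[1ex]
{\rm(a)} The inclusion ``$\supset$'' in \eqref{R} holds for all $F\in\mathcal F(D)$ if and only if $D$ is quasi-regular.\\
{\rm(b)} Formula \eqref{R} holds for all $F\in\mathcal F(D)$ if and only if $D$ is quasi-regular and $\spn(D-D)$ is Mackey-barrelled. If $X$ is a Fr\'echet space, this is equivalent to $\ri D\ne\emp$.\\
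{\rm(c)} The space $X$ is Mackey-barrelled if and only if \eqref{R} holds for all closed convex mappings from $X$ into Banach spaces with domain $X$.
\end{Corollary}
{\bf Proof.} For (a) and (b), apply Theorem~\ref{main} at every point of $\qri D$. Use Lemma~\ref{basic}(c) and the equality $\cone(D-x)=\spn(D-D)$ for $x\in\iri D$. For (c), take $D=X$. $\h$\vspace*{0.05in}

For example, $D=\ell^1$ is a quasi-regular subset of $X=\ell^2$ and is the domain of the inverse of the embedding $\ell^1\to\ell^2$. Since $\ri D=\emp$, some closed convex mapping into a Banach space with this domain violates \eqref{R}. On the other hand, the closed unit ball of an infinite-dimensional Banach space with its weak topology satisfies the first condition in (b), although its relative interior is empty.

Without closedness of the mappings the answer is different.

\begin{Theorem}{\bf(exact conditions for arbitrary convex mappings).}\label{all} Let $D$ be a convex subset of an LCTV space $X$, and let $\ox\in\qri D$. Let $F$ range over all convex mappings from $X$ into LCTV spaces with domain $D$.\\[1ex]
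{\rm(a)} We have $Q_F(\ox)\supset\qri F(\ox)$ for all $F$ if and only if $\ox\in\iri D$.\\
{\rm(b)} We have $Q_F(\ox)=\qri F(\ox)$ for all $F$ if and only if $\cone(D-\ox)$ is a subspace on which every linear functional is continuous. If $X$ is metrizable, this means that $D$ is finite-dimensional.\\[1ex]
In both assertions it suffices to test mappings into $\R$.
\end{Theorem}
{\bf Proof.} Sufficiency is Theorem~\ref{suff}(a,b). For necessity, let $\ox=0$. If $0\notin\iri D$, use the mappings $F_0$ and $F_1$ above; their definitions and the proofs of \eqref{f0} and \eqref{f1} do not involve $G$. If $\cone D$ is a subspace carrying a discontinuous linear functional $\ell$, use $F_2$ and \eqref{f2} with this $\ell$. Finally, every infinite-dimensional metrizable LCTV space carries a discontinuous linear functional, while $\qri D=\iri D$ for finite-dimensional $D$. $\h$

\section{Further Results for Closed Mappings}

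When the domain is closed, the failure of \eqref{R} predicted by Corollary~\ref{global} occurs for interval-valued mappings and at most points in the sense of category.

\begin{Theorem}{\bf(generic failure of both inclusions).} Let $D$ be a closed convex subset of a Fr\'echet space $X$ with $\ri D=\emp\ne\qri D$. Then there are closed convex mappings $\Phi,\Psi\colon X\tto\R$ with domain $D$ and a dense $G_\delta$ subset $S$ of $D$, contained in $\qri D$, such that
\[
Q_\Phi(x)\not\subset\qri\Phi(x)\quad\text{and}\quad Q_\Psi(x)\not\supset\qri\Psi(x)\quad\text{for all }x\in S.
\]
\end{Theorem}
{\bf Proof.} Assume that $0\in\qri D$, and take $p$ and $S$ from Lemma~\ref{generic}. Put $\Phi(x):=[p(x),2]$ and $\Psi(x):=[p(x),1]$ for $x\in D$, with empty values elsewhere. Both mappings are closed and convex. Fix $x\in S$.

Let $(x^*,\alpha)$ be normal to $\gph\Phi$ at $(x,1)$. Since $D\times\{1\}\subset\gph\Phi$, the functional $x^*$ is constant on $D$. The points $(0,0)$ and $(0,2)$ of the graph then give $\alpha=0$. Thus $1\in Q_\Phi(x)$, although $1$ is an endpoint of $\Phi(x)=[1,2]$.

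Further, $\qri\Psi(x)=\{1\}$. The functional $(u,t)\mapsto t$ is normal to $\gph\Psi$ at $(x,1)$ and is not constant on this graph, so $1\notin Q_\Psi(x)$. $\h$\vspace*{0.05in}

If the affine hull of the graph is taken into account, Theorem~\ref{suff} also applies to domains with empty relative interior in Fr\'echet spaces.

\begin{Theorem}{\bf(conditions involving affine hulls).}\label{hull} Let $F\colon X\tto Y$ be a closed convex mapping between Fr\'echet spaces. Let $L$ be the closure of $\spn(\gph F-\gph F)$, and let $P(x,y):=x$. If $\ox\in\dom F$ and $\cone(\dom F-\ox)=P(L)$, then $Q_F(\ox)=\qri F(\ox)$. Consequently, \eqref{R} holds whenever $\dom F$ is quasi-regular and at least one of the sets $\aff(\dom F)$ and $\aff(\gph F)$ is closed.
\end{Theorem}
{\bf Proof.} Translate so that $\ox=0$ and $0\in F(0)$. Give $E:=P(L)$ the quotient topology of $L/(L\cap\ker P)$. Then $E$ is a Fr\'echet space continuously embedded in $X$, so $F\colon E\tto Y$ is closed. Since $P\colon L\to E$ is continuous as well, the spaces $E\times Y$ and $X\times Y$ induce the same topology on $L$. Hence $\qri(\gph F)$ is the same in both spaces. The first assertion now follows from Theorem~\ref{suff}(c) with $E$ in place of $X$.

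If $D:=\dom F$ is quasi-regular and $x\in\qri D$, then
\[
\cone(D-x)=\spn(D-D)=P\big(\spn(\gph F-\gph F)\big)\subset P(L)\subset\overline{\spn}(D-D).
\]
The closedness of either affine hull gives $\cone(D-x)=P(L)$. $\h$\vspace*{0.05in}

For closed mappings between Fr\'echet spaces, this recovers the equality in \cite[Corollary~4.4]{cmn}, where both the domain and the graph are quasi-regular. Indeed, by Theorem~\ref{qreg} such a graph has either a closed affine hull or an empty quasi-relative interior. In the latter case Theorem~\ref{suff}(a) suffices.

Next we obtain an intersection rule. Z\u{a}linescu \cite[Proposition~3]{z3} proved that $\qri(\Omega\cap\Theta)\subset\qri\Omega\cap\qri\Theta$ whenever the right-hand side is nonempty. The condition of Theorem~\ref{main} gives equality, and neither set needs to be quasi-regular.

\begin{Corollary}{\bf(intersections and inverse images).} Let $A\colon Y\to X$ be a continuous linear operator from a Fr\'echet space into an LCTV space. Let $\Omega\subset Y$ and $\Theta\subset X$ be nonempty closed convex sets such that $\cone(A(\Omega)-\Theta)$ is a Mackey-barrelled subspace. Then
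\[
\qri\big(\Omega\cap A^{-1}(\Theta)\big)=\qri\Omega\cap A^{-1}(\qri\Theta).
\]
\end{Corollary}
{\bf Proof.} The mapping $F(x):=\{y\in\Omega\;|\;Ay-x\in\Theta\}$ is closed and convex with domain $A(\Omega)-\Theta$. This convex set contains the origin because its conic hull is a subspace. The topological isomorphism $(x,y)\mapsto(y,Ay-x)$ maps $\gph F$ onto $\Omega\times\Theta$, whose quasi-relative interior is $\qri\Omega\times\qri\Theta$ by Lemma~\ref{basic}(a). Thus $Q_F(0)=\qri\Omega\cap A^{-1}(\qri\Theta)$, and Theorem~\ref{suff}(c) applies. $\h$\vspace*{0.05in}

Theorem~\ref{all} shows that the closedness of $F$ cannot be dropped from Theorem~\ref{suff}(c). We finish by showing that the completeness of $Y$ cannot be dropped either.

\begin{Example}{\bf(incomplete range space).} {\rm Let $X:=\ell^2$, and let $\sigma$ be a linear extension to $\ell^2$ of the functional $y\mapsto\sum_ky_k$ on $\ell^1$. Let $Y$ be the vector space $\ell^2$ with the norm $\|y\|_2+|\sigma(y)|$. The set $B:=\{y\;|\;\|y\|_1\le1\}$ is closed in $X$, so $F(x):=x+B$ is a closed convex mapping from $X$ into $Y$ with domain $X$. Put $\oy:=(2^{-k})_{k\ge1}$. The functional $\sigma\in Y^*$ is normal to $B$ at $\oy$ and is not constant on $B$, so $\oy\notin\qri F(0)$.

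If $(x^*,y^*)$ is normal to $\gph F$ at $(0,\oy)$, then $y^*=-x^*\in\ell^2$ and $\la y^*,\oy\ra=\|y^*\|_\infty$. This forces all the coordinates of $y^*$ to be equal, whence $y^*=0$. Therefore $\oy\in Q_F(0)$, and \eqref{R} fails.}
\end{Example}

\end{document}
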